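\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\textup{pr}}
\newcommand{\var}{\textup{var}}
\newcommand{\cov}{\textup{cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Nested brackets from fixed effects and lagged dependent variables:\\ sharp bounds, minimax risk, and the longest horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences and lagged-dependent-variable adjustment are known to bracket a causal effect when one of them is correctly specified. We show that they are the first two terms of a sequence of bounds that needs no correct specification. Suppose that the untreated gap between the groups mixes permanent and transitory components with unknown rates of mean reversion. If selection has the same direction at every rate, then autoregressions with fixed effects, fitted to the group means, all err on one side of the effect, and those without fixed effects all err on the other. The brackets are nested, and the innermost is the identified set. With $K+1$ pre-treatment periods, its width one period ahead is at most $4^{-K}$ times the initial gap. Bounds of the same order hold for nonparametric reversible Markov outcomes under arbitrary selection on the latent state. We also find the exact exponent of the minimax risk with $n$ units per group. The effect at horizon $H$ is uniformly identified in the limit if and only if $H=o(K^2)$, and is uniformly consistently estimable if and only if $H=o\{K\min(K,\log n)\}$. Two examples illustrate the results.
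\end{abstract}

\section{Introduction}

Treated and control units often differ before treatment, and a panel analysis must predict what would have become of that difference. Difference-in-differences treats it as permanent. Lagged-dependent-variable adjustment lets it decay. \citet[][Chapter 5.4]{AP} showed for linear models that the two answers bracket the true effect if either is right. \citet{DL} proved the ordering nonparametrically for two periods. They left open where the effect lies when both methods are wrong, and they asked for a bracketing relationship with many periods, in a model that has both fixed effects and a lagged outcome.

Later work has approached this question from several sides. \citet{DFTV} found that the usual pair of estimators need not bracket the effect when both features are present. \citet{PS} placed a third estimand between the two, and their bracket covers the effect if one of the three is unbiased. Other authors obtain point identification from further structure: a common autoregressive coefficient \citep{BCK}, instruments for the initial outcome when the coefficient varies across units \citep{Tang}, or histories long enough to match units on their latent types \citep{Zhang}. \citet{RR} bound the effect under restrictions on the trend of the gap that the analyst chooses.

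In this paper, we allow fixed effects together with an arbitrary distribution of autoregressive coefficients, and obtain three results. First, the models with and without fixed effects generate nested brackets as lags are added, and the innermost bracket is sharp (Theorem \ref{thm::nested}). The model with both a fixed effect and one lag gives the third term of the sequence. Second, the width falls geometrically with the number of pre-treatment periods, and bounds of the same order need neither linear dynamics nor monotone selection (Theorem \ref{thm::width}). Third, we determine the minimax risk over all estimators based on the unit-level data, up to a power of the horizon, and the exact order of the longest horizon at which consistent estimation is possible (Theorem \ref{thm::minimax}).

Several of our tools are classical. Once the panel estimands are recognized as Gauss and Gauss--Radau quadrature rules, the inequalities in Theorem \ref{thm::nested} are those of Chebyshev and Markov \citep{KS,GM}. Theorem \ref{thm::width} uses the approximation of monomials due to \citet{NR}. \citet{Robinson} connected random-coefficient autoregressions with moment sequences, and \citet{DDL} used the moment problem and Chebyshev approximation to bound effects in fixed-effects logit models. The closest precedent for Theorem \ref{thm::minimax} is \citet{BG}, who found the exponent for extrapolating a completely monotone function known approximately on a whole interval. A panel supplies only finitely many dates, which changes the exponent, and theirs emerges as one limit of ours. We handle the finite set of dates through the constrained equilibrium measure of \citet{Rakhmanov}.

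\section{Setup}

\subsection{The untreated gap}

Units belong to a treated group, $G=1$, or a control group, $G=0$, and $\bar e=\pr(G=1)\in(0,1)$. We condition on covariates and drop the unit index. Time $0$ is the date at which group membership is settled, or the first observed period if it was settled earlier. We observe the untreated outcomes $Y_t=Y_t(0)$ of all units for $t=-K_-,\ldots,K_+$, where $K_-,K_+\geq0$. For $t>K_+$ we observe $Y_t=GY_t(1)+(1-G)Y_t(0)$. Let $K=\max(K_-,K_+)$. The case $K_-=0$ describes groups that existed before the panel began. The case $K_+=0$ describes selection on the last period before treatment.

Define the untreated gap and the observed contrast by
$$
d_t=E\{Y_t(0)\mid G=0\}-E\{Y_t(0)\mid G=1\},\qquad \Delta_t=E(Y_t\mid G=1)-E(Y_t\mid G=0).
$$
The average effect on the treated at a horizon $H>K_+$ is
$$
\tau_H=E\{Y_H(1)-Y_H(0)\mid G=1\}=\Delta_H+d_H .
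$$
The fixed-effects model says that $d_t=d_0$. The linear lagged-dependent-variable model says that $d_t=\beta^td_0$ for $t\ge0$. If we pool subpopulations that follow different models of these two kinds, we are led to the following assumption. Throughout, $0^0=1$ and $\|\nu\|$ denotes total variation.

\begin{assumption}[Mean reversion at unknown rates]\label{as::mix}
There is a finite signed measure $\nu$ on $[0,1]$ such that $d_t=\int\beta^{|t|}\,\nu(\dd\beta)$ for all $t\geq-K_-$.
\end{assumption}

The measure $\nu$ divides the initial gap according to persistence. Its mass at $1$ comes from fixed effects, and its mass at $0$ from serially independent noise. The data identify $d_0,\ldots,d_K$. If $H\le K_-$, then $d_H=d_{-H}$ is identified; this is the symmetric difference-in-differences of \citet{AC} and \citet{CF}. From now on we take $H>K$.

\subsection{Models for the outcome}

Assumption \ref{as::mix} holds well beyond a single linear autoregression. All proofs are in the appendix.

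\begin{proposition}\label{prop::models}
(a) Suppose that $Y_t(0)=\lambda_t+\sum_jZ_{jt}$, with constants $\lambda_t$ and finitely many integrable components such that $E(Z_{jt}\mid\beta_j,Z_{j0},G)=\beta_j^{|t|}Z_{j0}$ for unit-specific $\beta_j\in[0,1]$. Then Assumption \ref{as::mix} holds. If also $E(Z_{j0}\mid\beta_j)=0$ and $\cov(G,Z_{j0}\mid\beta_j)\le0$ for every $j$, then $\nu\geq0$.

(b) Let $P$ be a Markov kernel with invariant distribution $\Pi$, and suppose that $P$ is self-adjoint and positive semidefinite on $L^2(\Pi)$. Suppose that $Y_t(0)=\lambda_t+f(S_t)$, that $S_t$ has distribution $P^{|t|}(S_0,\cdot)$ given $(S_0,G)$, and that $S_0$ has $\Pi$-density $w_g$ in group $g$, where $f,w_0,w_1\in L^2(\Pi)$ and $\int f\,\dd\Pi=0$. Then Assumption \ref{as::mix} holds with $\|\nu\|\le\|w_0-w_1\|_2\|f\|_2$. In particular, if the population follows the stationary chain and $G$ depends on the chain only through $S_0$, then
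\begin{equation}\label{eq::norm}
\|\nu\|^2\le\var(Y_0)/\{\bar e(1-\bar e)\}.
\end{equation}
\end{proposition}

With $K_-=0$, part (a) covers
\begin{equation}\label{eq::hybrid}
Y_t(0)-\lambda_t-\alpha=\beta\{Y_{t-1}(0)-\lambda_{t-1}-\alpha\}+\varepsilon_t,\qquad E(\varepsilon_t\mid\alpha,\beta,Y_0,G)=0\quad(t\geq1),
\end{equation}
where $\alpha$ and $\beta$ both vary across units and $G$ may depend on $(\alpha,\beta,Y_0)$ in any way. With a common $\beta<1$, this reparametrizes the model for untreated outcomes with a fixed effect and a lag.

Part (b) has no functional form. The state $S_t$ is unobserved and may include time-invariant characteristics of any dimension. Given these, it may follow any reversible continuous-time Markov process, such as a stationary scalar diffusion or birth-and-death process. It may also combine independent processes of this kind with measurement error. The bound \eqref{eq::norm} is identified and requires no overlap.

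\subsection{Estimands with fixed effects and lags}

For $m=0,\ldots,K+1$, let $p=\lfloor m/2\rfloor$ and consider the recursion of \emph{order} $m$,
\begin{equation}\label{eq::rec}
d_t=a+\phi_1d_{t-1}+\cdots+\phi_pd_{t-p},\qquad\text{with $a=0$ if $m$ is even.}
\end{equation}
It is the difference between the group means of a panel autoregression with time effects and $p$ lags, which includes fixed effects if $m$ is odd. Choose its $m-p$ coefficients so that \eqref{eq::rec} holds for $t=K-m+p+1,\ldots,K$. This uses the last $m$ of the gaps $d_0,\ldots,d_K$. Run the recursion forward to obtain $d_H^{(m)}$, and set
$$
\tilde\tau^{(m)}=\Delta_H+d_H^{(m)}.
$$

Order $0$ is the unadjusted contrast. For $H=K+1$, the next three orders give
$$
d_H^{(1)}=d_K,\qquad d_H^{(2)}=\frac{d_K}{d_{K-1}}\,d_K,\qquad d_H^{(3)}=d_K+\frac{d_K-d_{K-1}}{d_{K-1}-d_{K-2}}\,(d_K-d_{K-1}).
$$
Order $1$ is difference-in-differences. Order $2$ is lagged-dependent-variable adjustment, in the form of Proposition 1 of \citet{DL}, with $G$ as an instrument for the lag in the preceding period. This coefficient agrees with the least-squares one when the linear lagged-dependent-variable model holds in all periods, but not in general. Order $3$ is the autoregressive difference-in-differences estimand of \citet{BCK}.

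\section{Theory}

\subsection{Nested bracketing relationship}

The following condition plays the part of stochastic monotonicity in \citet{DL}.

\begin{condition}[Monotone selection]\label{cond::mono}
$\nu\geq0$.
\end{condition}

It says that the treated start below the controls at every level of persistence. If instead $\nu\le0$, all inequalities in this subsection are reversed. The condition can be refuted by data, because $d_0,\ldots,d_K$ must be the moments of a nonnegative measure on $[0,1]$.

\begin{theorem}\label{thm::nested}
Under Assumption \ref{as::mix} and Condition \ref{cond::mono}, the equations defining $\tilde\tau^{(m)}$ have a solution, and every solution gives the same value. For every $H>K$,
\begin{equation}\label{eq::chain}
\underbrace{\tilde\tau^{(0)}\le\tilde\tau^{(2)}\le\tilde\tau^{(4)}\le\cdots}_{\text{lags only}}\ \le\ \tau_H\ \le\ \underbrace{\cdots\le\tilde\tau^{(5)}\le\tilde\tau^{(3)}\le\tilde\tau^{(1)}}_{\text{fixed effects and lags}}.
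\end{equation}
Given the full distribution of the observed data, the identified set for $\tau_H$ under Assumption \ref{as::mix} and Condition \ref{cond::mono} is the closed interval with endpoints $\tilde\tau^{(K)}$ and $\tilde\tau^{(K+1)}$.
\end{theorem}

Every model in \eqref{eq::chain} may be wrong. The presence of fixed effects determines the sign of the bias, and another lag never increases its size. The theorem therefore suggests reporting the longest autoregression that the data permit, once with fixed effects and once without.

We can also leave selection on the fixed effects unrestricted.

\begin{corollary}\label{cor::fe}
Suppose that Assumption \ref{as::mix} holds and $\nu$ is nonnegative on $[0,1)$, with any mass at $1$. Then the upper bounds in \eqref{eq::chain} remain valid and ordered. Replacing $a$ in \eqref{eq::rec} by a free linear trend $a+bt$, and fitting to the last $2p+2$ gaps, gives lower bounds that are nondecreasing in $p$.
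\end{corollary}

\subsection{Width of the bracket and nonparametric bounds}

The width is governed by the error of best polynomial approximation,
\begin{equation}\label{eq::A}
A_K(H)=\min_{q_0,\ldots,q_K}\ \max_{0\le\beta\le1}|\beta^H-q(\beta)|,\qquad q(\beta)=\sum_{t=0}^Kq_t\beta^t .
\end{equation}

\begin{theorem}\label{thm::width}
Suppose that Assumption \ref{as::mix} holds.

(a) Under Condition \ref{cond::mono}, $|\tilde\tau^{(K+1)}-\tilde\tau^{(K)}|\le2d_0A_K(H)$. For each $d_0\geq0$, equality holds for some $\nu$.

(b) Without Condition \ref{cond::mono}, the minimizer in \eqref{eq::A} satisfies
$|\tau_H-\Delta_H-\sum_tq_td_t|\le\|\nu\|A_K(H)$.
No function of the observed distribution has worst-case error below $MA_K(H)$ over $\|\nu\|\le M$.

(c) We have $A_K(K+1)=4^{-K}/2$ and $A_K(H)\le2\exp\{-(K+1)^2/H\}$. Along any sequence with $H>K\geq1$, $A_K(H)\to0$ if and only if $H/K^2\to0$.
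\end{theorem}

For comparison, take $H=2K$ under Condition \ref{cond::mono}. The worst-case bias of difference-in-differences is $d_0\max_\beta(\beta^K-\beta^{2K})=d_0/4$, however large $K$ is. The bracket has width at most $4d_0e^{-K/2}$. Combined with \eqref{eq::norm}, part (b) gives bounds with no sensitivity parameter under arbitrary selection on the latent state.

Additive time effects tie Assumption \ref{as::mix} to a scale. Applying the same argument to ranks removes this dependence and recovers the whole counterfactual distribution.

\begin{corollary}\label{cor::rank}
Let $S_t$ be a stationary chain with a kernel as in Proposition \ref{prop::models}(b). Let $G$ depend on it only through $S_0$, with $\pr(G=0\mid S_0)\geq\eta>0$. Suppose that $Y_t(0)=h_t\{f(S_t)\}$, where $f(S_t)$ is uniform on $(0,1)$ and the $h_t$ are unknown strictly increasing functions. If two such models have the same observed distribution, then their values of $\pr\{Y_H(0)\le y\mid G=1\}$ differ by at most $\eta^{-1}\{(1-\bar e)/\bar e\}^{1/2}A_K(H)$ for every $y$.
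\end{corollary}

For pre-existing groups, geometric decay does not need reversibility either.

\begin{proposition}\label{prop::nonrev}
Let $K_-=0$. In Proposition \ref{prop::models}(b), drop self-adjointness and assume only that $\langle h,Ph\rangle\geq0$ for all real $h\in L^2(\Pi)$. There are weights $q_0,\ldots,q_K$, depending only on $K$, such that
$$
\Big|\tau_{K+1}-\Delta_{K+1}-\sum_{t=0}^Kq_td_t\Big|\le2\,(0.77)^{K+1}\|w_0-w_1\|_2\|f\|_2 .
$$
\end{proposition}

\subsection{Minimax estimation}

Long recursions amplify sampling error, so the population width overstates what a sample can deliver. On the other hand, the unit-level data contain much more than the group means. We now account for both.

Suppose that $n$ independent units are sampled from each group and followed to period $H$ or later. Let $\mathcal P_1$ be the class of models satisfying Assumption \ref{as::mix} with $\|\nu\|\le1$ and $\var(Y_t\mid G)\le1$ for all $t$. Let $\mathcal P_0$ be the subclass in which Condition \ref{cond::mono} holds, the untreated outcome is a sum of finitely many independent Gaussian first-order autoregressions run in both directions from time $0$, and the components differ between the groups only in their means at time $0$. For any class $\mathcal P$ with $\mathcal P_0\subseteq\mathcal P\subseteq\mathcal P_1$, define
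$$
R(n,K,H)=\inf_{\hat\tau}\sup_{\mathcal P}E|\hat\tau-\tau_H|,
$$
where the infimum is over all estimators. Our upper bounds are attained by
\begin{equation}\label{eq::est}
\hat\tau=\hat\Delta_H+\sum_{t=0}^Kq_t\hat d_t,\qquad\text{$q$ minimizing }\ \max_{0\le\beta\le1}|\beta^H-q(\beta)|+(2/n)^{1/2}\sum_{t=0}^K|q_t|,
\end{equation}
where hats denote differences of sample means. This is an optimal-recovery estimator in the spirit of \citet{Donoho}.

To state the exponent, define for $0\le c\le1$ and $x>0$
\begin{equation}\label{eq::U}
\rho_c(y)=\frac2\pi\arcsin\min\Big\{1,\frac{c}{2y\sqrt{1-y^2}}\Big\},\qquad
U_c(x)=\int_0^1\log\Big|\frac{x+y}{x-y}\Big|\,\rho_c(y)\,\dd y .
\end{equation}
The function $\ell(c)=U_c(1/\sqrt2)$ increases strictly and continuously from $\ell(0)=0$ to $\ell(1)=2\log(1+\sqrt2)$. With $N=K+1$, define $c$ and $\Lambda$ by
\begin{equation}\label{eq::Lambda}
\ell(c)=\min\Big\{\ell(1),\frac{\log n}{2N}\Big\},\qquad\Lambda=N\,U_c(H/N).
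\end{equation}

\begin{theorem}\label{thm::minimax}
(a) There is a universal constant $C$ such that, for all $n\geq2$ and $H>K\geq1$,
$$
H^{-C}e^{-\Lambda}\le R(n,K,H)\le H^{C}e^{-\Lambda}.
$$
(b) Along any sequence with $n\to\infty$ and $H>K\geq1$,
$$
R(n,K,H)\to0\quad\text{if and only if}\quad\frac{H}{K\min(K,\log n)}\to0 .
$$
\end{theorem}

Part (a) gives $\log R\sim-\Lambda$ whenever $\log H=o(\Lambda)$. The exponent has a transition at $n=(1+\sqrt2)^{4N}\approx34^{N}$. Above this sample size, $c=1$ and
$$
\Lambda=(H+N)\log(H+N)+(H-N)\log(H-N)-2H\log H,
$$
so more units no longer improve the exponent. Below it, sampling error and the number of periods both matter. At the opposite extreme, only the ratio $H/K$ matters.

\begin{corollary}\label{cor::arcsin}
If $n\to\infty$, $\log n=o(K)$, $\log K=o(\log n)$ and $H/K\to x\in[1,\infty)$, then
$R(n,K,H)=n^{-\arcsin(1/x)/\pi+o(1)}$.
\end{corollary}

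This is the exponent of \citet{BG} at precision $n^{-1/2}$. At $H=2K$, the rate is $n^{-1/6}$. The lower bounds hold in $\mathcal P_0$ and the upper bounds in $\mathcal P_1$. Hence neither normality, monotone selection, unit-level modelling nor longer follow-up can improve the exponent or the horizon.

\section{Examples}

\subsection{Fixed effects and heterogeneous persistence}

Consider model \eqref{eq::hybrid} with five pre-treatment periods, so $K=4$. Let $\beta$ be uniform on $[0,1]$ in both groups. Suppose that the mean of $\alpha$ is one unit lower among the treated, and so is the mean of $Y_0-\alpha$ given $\beta$. Then $d_t=1+1/(t+1)$, and no recursion of finite order is correct. Table \ref{tab::bias} shows the biases. One period ahead, the bracket formed by orders $1$ and $2$ has width $0.048$, and the sharp bracket has width $0.0048$. At $H=10$, the widths are $0.26$ and $0.09$.

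\begin{table}[h]
\centering
\caption{Bias $\tilde\tau^{(m)}-\tau_H$ when $d_t=1+1/(t+1)$ and $K=4$.}\label{tab::bias}
\begin{tabular}{clrr}
\hline
$m$ & specification & $H=5$ & $H=10$\\
\hline
0 & no adjustment & $-1.1667$ & $-1.0909$\\
1 & fixed effects & $0.0333$ & $0.1091$\\
2 & one lag & $-0.0147$ & $-0.1516$\\
3 & fixed effects and one lag & $0.0033$ & $0.0376$\\
4 & two lags & $-0.0031$ & $-0.0632$\\
5 & fixed effects and two lags & $0.0017$ & $0.0266$\\
\hline
\end{tabular}
\end{table}

\subsection{Selection on the latest crash count}

Suppose that road sites have unobserved characteristics $u$. Given $u$, let $X_t$ be a stationary Poisson autoregression, defined by binomial thinning, with mean $\mu(u)$ and autocorrelation $\beta(u)^{|t|}$. This chain is reversible, so $E(X_t\mid u,X_0)=\mu+\beta^{|t|}(X_0-\mu)$ for $t$ of either sign. The untreated crash count is $X_t$ plus an independent Poisson count with unknown mean $\lambda_t$, drawn independently over time.

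An agency treats sites right after period $0$, with a probability that depends on $(u,Y_0)$ and is nondecreasing in $Y_0$. Suppose that treated sites have the higher average $\mu$. In general, both parallel trends and ignorability fail. The outcome has three centered components as in Proposition \ref{prop::models}(a), with coefficients $1$, $\beta(u)$ and $0$. Given its coefficient, each has nonnegative covariance with $G$, so $\nu\le0$. Thus $\tau_1,\ldots,\tau_K$ are identified, and all later effects satisfy \eqref{eq::chain} in reverse order, with the gaps read backward from the selection date.

\section{Discussion}

The two-period bracket extends to a nested sequence that covers the true effect even when each of its terms is biased. A pre-treatment record of length $K$ is informative up to horizons of order $K^2$ in the population, and of order $K\min(K,\log n)$ in a sample. Because high orders need exponentially many units, low orders or the regularized estimator \eqref{eq::est} will be the useful choices in most applications.

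The results have three main limits. First, selection takes place at or before a single origin and may not respond separately to shocks in other observed periods. Some such restriction is needed. With serially independent outcomes and selection on $Y_{-1}$ as well as $Y_0$, the gap $d_{-1}$ can be nonzero while $d_1=0$. Second, Theorem \ref{thm::nested} concerns recursions fitted to group means, and makes no claim about least-squares or within estimators. Third, time effects enter outside the recursion in \eqref{eq::hybrid}. With heterogeneous coefficients, this differs from the model of \citet{Tang}, in which they propagate through the lag. Brackets for that model, and for staggered adoption with repeated selection, remain to be found.

\appendix
\section*{Appendix: Proofs}

\noindent{\it Proof of Proposition \ref{prop::models}.}
For (a), take
$$
\nu(I)=\sum_j\big[E\{Z_{j0}1(\beta_j\in I)\mid G=0\}-E\{Z_{j0}1(\beta_j\in I)\mid G=1\}\big]
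=-\sum_j\frac{E\{(G-\bar e)Z_{j0}1(\beta_j\in I)\}}{\bar e(1-\bar e)}.
$$
Iterated expectations give Assumption \ref{as::mix}. If $E(Z_{j0}\mid\beta_j)=0$, the $j$th numerator equals $E\{\cov(G,Z_{j0}\mid\beta_j)1(\beta_j\in I)\}$, which gives the sign.

For (b), $d_t=\langle w_0-w_1,P^{|t|}f\rangle$. The spectrum of $P$ lies in $[0,1]$, so the spectral theorem gives Assumption \ref{as::mix} with $\nu(I)=\langle w_0-w_1,1_I(P)f\rangle$. The projections $1_I(P)$ are mutually orthogonal over any partition, so Cauchy--Schwarz gives the bound on $\|\nu\|$. In a stationary population, reversibility makes $P$ the kernel in both time directions, and $w_1-w_0=(e-\bar e)/\{\bar e(1-\bar e)\}$ with $e=\pr(G=1\mid S_0)$. Now \eqref{eq::norm} follows from $\var(e)\le\bar e(1-\bar e)$. \qed

\begin{lemma}\label{lem::gauss}
Let $\nu\geq0$ have moments $d_0,d_1,\ldots$, and fit the recursion of order $m$ to $d_0,\ldots,d_{m-1}$. A solution exists, and all solutions generate the same sequence. It is the moment sequence of a measure $\gamma\geq0$ on $[0,1]$, and
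$$
(-1)^m\Big(d_t-\int\beta^t\,\dd\gamma\Big)\geq0\quad(t\geq0),\qquad\text{with equality for }t<m.
$$
Either $\gamma=\nu$, or $\gamma$ is carried by the zeros of a polynomial $\omega$ of degree $m$ with $\omega\geq0$ on $[0,1]$ and $\omega(0)>0$.
\end{lemma}

\noindent{\it Proof.}
For $m=0$, take $\gamma=0$ and $\omega=1$. Let $m=2p\geq2$ and $\chi(\beta)=\beta^p-\sum_j\phi_j\beta^{p-j}$. The fitting equations say that $\int\beta^k\chi\,\dd\nu=0$ for $k<p$. They are solved by projecting $\beta^p$ on the lower powers in $L^2(\nu)$.

If $\nu$ has at most $p$ support points, then $\chi$ agrees on the support with a polynomial of degree less than $p$. Hence $\int\chi^2\dd\nu=0$, the recursion holds for all $t\geq p$, and we take $\gamma=\nu$.

Otherwise, $\chi$ is the unique monic orthogonal polynomial of degree $p$. It has $p$ simple zeros in $(0,1)$, and the Gauss quadrature rule is a nonnegative measure $\gamma$ on these zeros with moments $d_0,\ldots,d_{2p-1}$. All moments of $\gamma$ obey the recursion, since $\chi$ vanishes on its support. For $t\geq2p$, let $r$ be the polynomial of degree less than $2p$ that matches $\beta^t$ and its derivative at the zeros. Hermite's remainder formula gives $\beta^t-r(\beta)=\binom{t}{2p}\xi^{t-2p}\chi(\beta)^2\geq0$ for some $\xi=\xi(\beta)\in[0,1]$. Therefore $d_t\geq\int r\,\dd\nu=\int r\,\dd\gamma=\int\beta^t\dd\gamma$. Take $\omega=\chi^2$.

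Now let $m=2p+1$. The differences $d_t-d_{t+1}$ are the moments of $\nu'=(1-\beta)\nu$. Eliminating $a$ shows that the recursion of order $m$ for $d_t$ is equivalent to that of order $2p$ for the differences. Let $\gamma'$ be the measure already constructed for $\nu'$; it has no mass at $1$. The sequence generated is
$$
d_0-\sum_{k<t}\int\beta^k\,\dd\gamma'=d_0-\int\frac{1-\beta^t}{1-\beta}\,\dd\gamma'\ \geq\ d_t\ \geq\ 0,
$$
with equality in the first inequality for $t\le2p$. Letting $t\to\infty$ shows that $\gamma'/(1-\beta)$ has mass at most $d_0$. Obtain $\gamma$ by placing the remaining mass at $1$. If $\gamma'=\nu'$, then $\gamma=\nu$. Otherwise, multiply the polynomial $\omega$ of $\gamma'$ by $1-\beta$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm::nested}.}
The first $m$ moments of $\nu_m=\beta^{K+1-m}\nu$ are the last $m$ observed gaps. Apply Lemma \ref{lem::gauss} to $\nu_m$, and call the resulting measure $\gamma_m$. Then $d_H^{(m)}=\int\beta^{H-K-1+m}\dd\gamma_m$ is well defined, and $(-1)^m(d_H-d_H^{(m)})\geq0$. The measure $\beta^2\gamma_{m+2}$ has the same first $m$ moments as $\nu_m$. Applying the lemma to it gives $(-1)^m(d_H^{(m+2)}-d_H^{(m)})\geq0$. This proves \eqref{eq::chain}.

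For sharpness, call a nonnegative measure feasible if its first $K+1$ moments are $d_0,\ldots,d_K$. The measure $\gamma_{K+1}$ is feasible and has $H$th moment $d_H^{(K+1)}$. If $\gamma_K=\beta\nu$, then $\nu$ itself has $H$th moment $d_H^{(K)}$. Otherwise, take the polynomial $\omega$ of $\gamma_K$. Then $r(\beta)=\{1-\omega(\beta)/\omega(0)\}/\beta$ is a polynomial of degree less than $K$ that equals $1/\beta$ on the support of $\gamma_K$. Hence
$$
\int\beta^{-1}\dd\gamma_K=\int r(\beta)\,\beta\,\dd\nu=\int\{1-\omega(\beta)/\omega(0)\}\,\dd\nu\le d_0 .
$$
Adding the remaining mass at $0$ to $\gamma_K/\beta$ gives a feasible measure with $H$th moment $d_H^{(K)}$. Convex combinations attain all values between the two endpoints.

Finally, let $\nu^*$ be feasible, with moments $d_t^*$. Add $d_t-d_t^*$ to $Y_t(0)$ for the treated units in every period $t>K_+$. The observed data do not change, and Assumption \ref{as::mix} and Condition \ref{cond::mono} hold with $\nu^*$. \qed

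\medskip
\noindent{\it Proof of Corollary \ref{cor::fe}.}
The differences $d_t-d_{t+1}$ are moments of $(1-\beta)\nu\geq0$, so their extrapolations are ordered as in \eqref{eq::chain}. A recursion with an intercept and $p$ lags has order $2p$ in the differences, and one with a linear trend has order $2p+1$. Substitute the extrapolations into $d_H=d_K-\sum_{t=K}^{H-1}(d_t-d_{t+1})$. \qed

\begin{lemma}\label{lem::approx}
Suppose that $h\{\cos^2(\theta/2)\}=E\cos(D\theta)$ for an integer-valued random variable $D$. Let $A$ be the uniform distance on $[0,1]$ from $h$ to the polynomials of degree at most $m$. Then
$$
\pr(|D|\geq2m+2)/4\ \le\ A\ \le\ \pr(|D|>m).
$$
The upper bound is met by a polynomial whose coefficients have absolute sum at most $6^m$. There is also a signed measure $\zeta$ with $\|\zeta\|\le1$ that annihilates all polynomials of degree at most $m$ and has $\int h\,\dd\zeta=A$.
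\end{lemma}

\noindent{\it Proof.}
We have $h(x)=\sum_k\pr(|D|=k)T_k(2x-1)$, where $T_k$ is the Chebyshev polynomial. Truncation at $k=m$ gives the upper bound. The coefficients of $T_k(2x-1)$ alternate in sign, so their absolute sum is $|T_k(-3)|\le6^k$.

For the lower bound, regard $h$ as a function of $\theta$. Let $\mathcal F_k$ be the Fej\'er operator with Fourier multipliers $(1-|j|/k)_+$, and let $\mathcal V=2\mathcal F_{2m+2}-\mathcal F_{m+1}$ be the de la Vall\'ee Poussin operator. It has norm at most $3$. Its multipliers lie in $[0,1]$, equal $1$ for $|j|\le m$, and vanish for $|j|\geq2m+2$. Thus $4A\geq\|h-\mathcal Vh\|_\infty$, and at $\theta=0$ the difference $h-\mathcal Vh$ is at least $\pr(|D|\geq2m+2)$. The last claim follows from the Hahn--Banach and Riesz representation theorems. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm::width}.}
For any $q$,
\begin{equation}\label{eq::bias}
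\Big|d_H-\sum_tq_td_t\Big|=\Big|\int\{\beta^H-q(\beta)\}\,\dd\nu\Big|\le\|\nu\|\max_\beta|\beta^H-q(\beta)|.
\end{equation}
This is the bound in (b). Applied to the two feasible measures that attain the endpoints, each of mass $d_0$, it gives the bound in (a).

Take $\zeta$ from Lemma \ref{lem::approx} with $h(\beta)=\beta^H$ and $m=K$. Here $D+H$ is binomial with parameters $2H$ and $1/2$. Since $A_K(H)>0$, \eqref{eq::bias} forces $\|\zeta\|=1$, so the positive and negative parts $\zeta^\pm$ each have mass $1/2$. The measures $2d_0\zeta^\pm$ share their first $K+1$ moments, and their $H$th moments differ by $2d_0A_K(H)$. This gives equality in (a). The measures $\pm M\zeta$ can generate the same observed distribution, by the last step of the proof of Theorem \ref{thm::nested}. Their effects differ by $2MA_K(H)$, which completes (b).

In (c), the value of $A_K(K+1)$ is Chebyshev's minimal norm for a monic polynomial of degree $K+1$ on $[0,1]$. The exponential bound follows from Lemma \ref{lem::approx} and Hoeffding's inequality, and it proves the ``if'' statement. Conversely, suppose that $H\geq\epsilon K^2$ along a subsequence. If $H$ is bounded on it, then $A_K(H)$ takes finitely many positive values. Otherwise, pass to $H\to\infty$. Then $(2K+2)/\sqrt H$ is bounded, and the central limit theorem keeps the lower bound of Lemma \ref{lem::approx} away from zero. \qed

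\medskip
\noindent{\it Proof of Corollary \ref{cor::rank}.}
Let $C_t(u)=\pr\{f(S_t)\le u\mid G=0\}$. Before treatment, $f(S_t)$ is the population rank of $Y_t$, so $C_t$ is identified. We have
$$
C_t(u)-u=\langle w_0-1,P^{|t|}\{1(f\le u)-u\}\rangle,\qquad\|w_0-1\|_2^2\le\bar e/(1-\bar e).
$$
As in Proposition \ref{prop::models}, these are the moments of a measure with total variation at most $\{\bar e/(1-\bar e)\}^{1/2}/2$. By \eqref{eq::bias}, the functions $C_H$ of the two models differ by at most $\{\bar e/(1-\bar e)\}^{1/2}A_K(H)$.

Fix $y$, and in each model let $u=\pr\{Y_H(0)\le y\}$. Then $C_H(u)=\pr(Y_H\le y\mid G=0)$ is the same in both. Each $C_H$ has slope at least $\eta/(1-\bar e)$, so the two values of $u$ differ by at most $\{\bar e(1-\bar e)\}^{1/2}A_K(H)/\eta$. The probability of interest is $\{u-(1-\bar e)C_H(u)\}/\bar e$. \qed

\medskip
\noindent{\it Proof of Proposition \ref{prop::nonrev}.}
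\citet{Beckermann} proved that if a compact convex set $\Omega$ contains the numerical range of a Hilbert space operator $P$, then the Faber polynomials of $\Omega$ satisfy $\|F_k(P)\|\le2$. Here $P$ is a contraction with $\textup{Re}\langle h,Ph\rangle\geq0$, so we may take $\Omega$ to be the right half of the unit disc. Its logarithmic capacity is $\kappa=4/3^{3/2}<0.77$ \citep[][Table 5.1]{Ransford}. The polynomial $\kappa^{K+1}F_{K+1}$ is monic, and it is real by symmetry. Write it as $\beta^{K+1}-q(\beta)$. Then $d_{K+1}-\sum_tq_td_t=\kappa^{K+1}\langle w_0-w_1,F_{K+1}(P)f\rangle$. \qed

\medskip
Theorem \ref{thm::minimax} needs three more lemmas. The first turns a signed measure into a lower bound for all estimators.

\begin{lemma}\label{lem::lecam}
Let $\|\zeta\|\le1$, $z_t=\int\beta^{|t|}\dd\zeta$ and $z=(z_{-K_-},\ldots,z_{K_+})^\T$. For $0\le r<1$, let $\Gamma_r$ be the matrix with entries $r^{|s-t|}$. Then
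$$
R(n,K,H)\geq\frac{|z_H|}{4\max\{1,(2n\,z^\T\Gamma_r^{-1}z)^{1/2}\}}.
$$
\end{lemma}

\noindent{\it Proof.}
After dividing $\zeta$ by the maximum, we may assume that $nz^\T\Gamma_r^{-1}z\le1/2$. The vector $(z_0,\ldots,z_K,z_H)$ lies in the convex hull of the compact set $\{\pm(1,\beta,\ldots,\beta^K,\beta^H):0\le\beta\le1\}$. We may therefore also assume that $\zeta$ has finitely many atoms $\beta_k$, with masses $\zeta_k$.

Take independent, centered, stationary Gaussian processes $X_{kt}$ with autocovariance $|\zeta_k|\beta_k^{|t|}/2$, and one more, $X_{*t}$, with autocovariance $r^{|t|}/2$. Define two models in $\mathcal P_0$ by
$$
Y_t(0)=X_{*t}+\sum_k\big(X_{kt}-G\zeta_k^{\pm}\beta_k^{|t|}\big),\qquad Y_t(1)=0\quad(t>K_+).
$$
They have $\nu=\zeta^\pm$, and their effects differ by $z_H$. The controls have the same distribution in both, as do the treated after treatment. Before treatment, the treated have Gaussian outcomes with mean difference $z$ and a common covariance matrix that dominates $\Gamma_r/2$. The Kullback--Leibler divergence between the samples is thus at most $nz^\T\Gamma_r^{-1}z\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, and Le Cam's two-point inequality gives $R\geq|z_H|/4$. \qed

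\medskip
Write $g(x,y)=\log|(x+y)/(x-y)|$ and $v(y)=2y\sqrt{1-y^2}$.

\begin{lemma}\label{lem::potential}
For $0<c\le1$, we have $U_c(x)\le\ell(c)$ for all $x>0$, with equality if $x<1$ and $v(x)\geq c$. For $x\geq1$, $U_c(x)/\ell(c)\to(2/\pi)\arcsin(1/x)$ as $c\to0$.
\end{lemma}

\noindent{\it Proof.}
For $0<s<1$, let $a<1/\sqrt2<b$ be the two solutions of $v(y)=s$, so that $v(y)^2-s^2=4(y^2-a^2)(b^2-y^2)$. Since $\rho_c(y)=(2/\pi)\int_0^c1\{s<v(y)\}\{v(y)^2-s^2\}^{-1/2}\dd s$, Tonelli's theorem gives
$$
U_c(x)=\int_0^cV_s(x)\,\dd s,\qquad V_s(x)=\frac1\pi\int_a^b\frac{g(x,y)\,\dd y}{\sqrt{(y^2-a^2)(b^2-y^2)}}.
$$
For $z$ in the open first quadrant, define $\Phi(z)$ by the last integral with $\log(z+y)-\log(z-y)$ in place of $g(x,y)$. The weight lies in $L^{3/2}$ and the logarithmic kernel varies continuously in $L^3$. Hence $\textup{Re}\,\Phi$ extends continuously to the positive axis, where it equals $V_s$. Substituting $u=y^2$ gives the Stieltjes transform of the arcsine law:
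$$
\Phi'(z)=-\frac1\pi\int_{a^2}^{b^2}\frac{\dd u}{(z^2-u)\sqrt{(u-a^2)(b^2-u)}}=-\{(z^2-a^2)(z^2-b^2)\}^{-1/2}.
$$
The boundary values on $(a,b)$ are purely imaginary, so $V_s$ is constant on $[a,b]$. Moreover, $g(x,y)$ increases in $x$ for $x<y$ and decreases for $x>y$. Thus $V_s(x)\le V_s(1/\sqrt2)$, with equality on $[a,b]$. Integrating over $s<c$ proves the first claim.

For $x\geq b$, we have $V_s(x)=\int_x^\infty\{(z^2-a^2)(z^2-b^2)\}^{-1/2}\dd z$. The substitution $z=b/\sin\theta$ turns this into
$$
V_s(x)=\int_0^{\arcsin(b/x)}(b^2-a^2\sin^2\theta)^{-1/2}\,\dd\theta.
$$
As $s\to0$, $a\to0$ and $b\to1$. Hence $V_s(x)\to\arcsin(1/x)$ for $x\geq1$, while $V_s(1/\sqrt2)=V_s(b)\to\pi/2$. \qed

\medskip
We next choose a set of pre-treatment periods with local density $\rho_c$. Take $c$ and $\Lambda$ from \eqref{eq::Lambda}, and define
$$
Q(y)=\int_0^y\rho_c(u/N)\,\dd u,\qquad J=\{0\le j\le K:\lfloor Q(j+1)\rfloor>\lfloor Q(j)\rfloor\},\qquad B_t=\prod_{j\in J\setminus\{t\}}\frac{|t-j|}{t+j+1}.
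$$
Below, $C$ is a universal constant that may change from line to line. Since $H\geq2$, powers of $H$ absorb constant factors.

\begin{lemma}\label{lem::discrete}
(i) $B_t\geq H^{-C}n^{-1/2}$ for $t\in J$. (ii) $B_t\le H^Cn^{-1/2}$ for $t\in\{0,\ldots,K\}\setminus J$. (iii) $H^{-C}e^{-\Lambda}\le B_H\le H^Ce^{-\Lambda}$.
\end{lemma}

\noindent{\it Proof.}
We first show that, for all integers $0\le t\le H$ and all positive $x\in[t,t+1]$,
\begin{equation}\label{eq::disc}
|\log B_t+NU_c(x/N)|\le C\log H.
\end{equation}
Let $\mu$ put unit mass at $j+1/2$ for each $j\in J$. Because $0\le\rho_c\le1$, exactly $\lfloor Q(k)\rfloor$ elements of $J$ are smaller than the integer $k\le N$. Therefore $|\mu([0,y])-Q(y)|\le3/2$ on $[0,N]$. Put
$$
\tilde g(x,y)=\log\max(x+y,1)-\log\max(|x-y|,1),
$$
and consider the five quantities
$$
-\log B_t,\quad\int\tilde g(t+\tfrac12,\cdot)\,\dd\mu,\quad\int\tilde g(t+\tfrac12,\cdot)\,\dd Q,\quad\int\tilde g(x,\cdot)\,\dd Q,\quad\int g(x,\cdot)\,\dd Q=NU_c(x/N).
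$$
The first two differ only by the possible term $j=t$, which is $\log(2t+1)$. The second and third differ by at most $C\log H$ after integration by parts, because $\tilde g(t+1/2,\cdot)$ has supremum and total variation at most $C\log H$ on $[0,N]$. The third and fourth differ by at most $C\log H$, because $|\partial\tilde g/\partial x|\le2/\max(|x-y|,1)$ and $Q'\le1$. The last two differ by at most $\int|g-\tilde g|\,\dd y\le3$. This proves \eqref{eq::disc}.

Part (iii) is \eqref{eq::disc} at $t=x=H$. Part (i) follows from $NU_c\le N\ell(c)\le(\log n)/2$. For (ii), $t\notin J$ implies $Q(t+1)-Q(t)<1$, so $\rho_c(x/N)<1$ for some $x\in(t,t+1)$. Then $c<v(x/N)\le1$. By Lemma \ref{lem::potential} and \eqref{eq::Lambda}, $NU_c(x/N)=N\ell(c)=(\log n)/2$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm::minimax}(a).}
Each difference of sample means has standard deviation at most $(2/n)^{1/2}$. By \eqref{eq::bias}, the risk of \eqref{eq::est} over $\mathcal P_1$ is at most
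\begin{equation}\label{eq::risk}
\max_\beta|\beta^H-q(\beta)|+(2/n)^{1/2}\Big(1+\sum_t|q_t|\Big)
\end{equation}
for every polynomial $q$ of degree at most $K$.

Both bounds come from a single M\"untz--Legendre polynomial \citep{BEZ}. Expand
$$
F(z)=\frac1{z+H+1}\prod_{j\in J}\frac{z-j}{z+j+1}=\sum_{k\in J\cup\{H\}}\frac{\psi_k}{z+k+1}
$$
in partial fractions, and let $\psi(\beta)=\sum_k\psi_k\beta^k$. Then $\int_0^1\beta^t\psi(\beta)\,\dd\beta=F(t)$ for $t\geq0$. The residues are
$$
\psi_H=\frac1{B_H},\qquad|\psi_k|=\frac{2k+1}{(H-k)B_k}\quad(k\in J).
$$
Since $F$ vanishes on $J$, we have $\int_0^1\psi^2=\psi_HF(H)=1/(2H+1)$. The $k$th orthonormal Legendre polynomial on $[0,1]$ is bounded by $(2k+1)^{1/2}$. Expanding $\psi$ in these polynomials and using Cauchy--Schwarz gives $\max|\psi|\le H+1$.

For the upper bound, take $q(\beta)=\beta^H-B_H\psi(\beta)$, which has degree at most $K$. The first term of \eqref{eq::risk} is at most $(H+1)B_H$. Lemma \ref{lem::discrete}(i) gives $\sum_t|q_t|\le H^Cn^{1/2}B_H$. Also $n^{-1/2}\le e^{-N\ell(c)}\le e^{-\Lambda}$ by Lemma \ref{lem::potential}. By Lemma \ref{lem::discrete}(iii), \eqref{eq::risk} is at most $H^Ce^{-\Lambda}$.

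For the lower bound, take $\zeta(\dd\beta)=\psi(\beta)\,\dd\beta$, so that $\|\zeta\|\le1$ and $z_t=F(|t|)$. For $0\le t\le K$, either $t\in J$ and $F(t)=0$, or $|F(t)|\le B_t\le H^Cn^{-1/2}$ by Lemma \ref{lem::discrete}(ii). Hence $2nz^\T z\le H^C$, whereas $z_H=B_H/(2H+1)$. Lemma \ref{lem::lecam} with $r=0$ and Lemma \ref{lem::discrete}(iii) give $R\geq H^{-C}e^{-\Lambda}$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm::minimax}(b).}
For sufficiency, let $m=\min\{K,\lfloor(\log n)/8\rfloor\}$ and $s=\lfloor N/(m+1)\rfloor$, so that $s\geq N/(2m+2)$. Write $H=k+sH'$ with integers $H'$ and $0\le k<s$. Let $q^*$ be the polynomial of degree at most $m$ that Lemma \ref{lem::approx} provides for $x^{H'}$. Then $q(\beta)=\beta^kq^*(\beta^s)$ has degree at most $s(m+1)-1\le K$, and its coefficients have absolute sum at most $6^m\le n^{1/4}$. By Hoeffding's inequality and $H'\le H/s$, \eqref{eq::risk} is at most
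$$
2\exp\{-(m+1)N/(2H)\}+3n^{-1/4}.
$$
This tends to zero if $H=o\{K\min(K,\log n)\}$.

For necessity, suppose that the ratio does not tend to zero. Along a subsequence, either $H\geq\epsilon K^2$ or $H\geq\epsilon K\log n$ for some $\epsilon>0$. In the first case, apply Lemma \ref{lem::lecam} to the measure $\zeta$ in the proof of Theorem \ref{thm::width}, for which $z=0$. It gives $R\geq A_K(H)/4$, which does not tend to zero.

In the second case, let $m=\lceil\log n\rceil$ and $\beta(x)=\exp\{-m(1-x)/(8K)\}$ for $0\le x\le1$. The function $h(x)=\beta(x)^H$ satisfies
$$
h\{\cos^2(\theta/2)\}=\exp\{-\sigma^2(1-\cos\theta)\},\qquad\sigma^2=mH/(16K).
$$
Lemma \ref{lem::approx} therefore applies, with $D$ the difference of two independent Poisson variables with mean $\sigma^2/2$. Let $\zeta_0$ be the measure it provides for degree $m$, and let $\zeta$ be the image of $\zeta_0$ under $x\mapsto\beta(x)$. Since $\sigma\to\infty$ and $(2m+2)/\sigma$ is bounded, the central limit theorem keeps $z_H\geq\pr(|D|\geq2m+2)/4$ away from zero.

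For real $t\in[0,K]$, let $z(t)=\int\beta(x)^t\,\zeta_0(\dd x)$. Expand the integrand and its $t$-derivative in powers of $1-x$. The measure $\zeta_0$ annihilates the terms of degree at most $m$. Taylor's theorem and $(m/8)^m/m!\le(e/8)^m\le1/n$ then give
$$
|z(t)|\le\frac{(m/8)^{m+1}}{(m+1)!}\le\frac1n,\qquad|z'(t)|\le\frac m{8K}\cdot\frac{(m/8)^m}{m!}\le\frac m{8Kn}.
$$
Take $r=1-1/K$. Then $|z_{t+1}-rz_t|\le2m/(Kn)$ within the pre-treatment window, and $1-r^2\geq1/K$. The window has at most $2K$ increments, so
$$
z^\T\Gamma_r^{-1}z=z_{-K_-}^2+\sum_{t=-K_-}^{K_+-1}\frac{(z_{t+1}-rz_t)^2}{1-r^2}\le\frac{9m^2}{n^2}.
$$
For large $n$, Lemma \ref{lem::lecam} gives $R\geq z_H/4$, which does not tend to zero. \qed

\medskip
\noindent{\it Proof of Corollary \ref{cor::arcsin}.}
Since $\log n=o(K)$, we have $c\to0$, and eventually $\Lambda=\{(\log n)/2\}\,U_c(H/N)/\ell(c)$. The functions $U_c/\ell(c)$ are monotone on $[1,\infty)$ and their limit in Lemma \ref{lem::potential} is continuous, so the convergence is locally uniform. Thus $\Lambda/\log n\to\arcsin(1/x)/\pi$. Finally, $H^C=n^{o(1)}$. \qed

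\end{document}
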